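\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\Ul}{\underline{U}}
\newcommand{\Uh}{\overline{U}}

\begin{document}
\parindent=0pt
\parskip6pt

\title{Conversation and commitment in sender-receiver stopping games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discounted infinite-horizon sender-receiver stopping games with iid states and public lotteries. The sender's payoff increases with the state, while the receiver's payoff need not be monotone or positive. We assume that the players disagree about when to stop: the threshold that maximizes the receiver's expected payoff conditional on stopping is unique and interior, and serves him better than acting without advice. We also exclude one tie at the highest state.

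If the sender speaks once per period, the receiver's equilibrium payoff stays bounded away from what a patient receiver obtains with commitment, whatever the discount factor and the number of messages. The loss can be almost total. If the sender may speak again after a lottery, the loss vanishes as the players become patient if and only if two explicit inequalities hold. When they hold, two binary messages per period suffice, and we determine the entire limit set of Perfect Bayesian Equilibrium payoffs. When they fail, the loss is bounded away from zero uniformly in the length of the conversation.
\end{abstract}

JEL Classification: C73; D82; D83

\emph{Keywords:} Sender-receiver games, Stopping games, Commitment, Long cheap talk

\section{Introduction}

A decision maker who depends on a biased expert would like to announce in advance how advice will be used. Often he cannot bind himself to such an announcement. When decisions recur, a long relationship can make up for this, because a deviation brings a small gain and puts the whole future at risk. An irreversible decision is different. Once an investor has invested, or an employer has filled his only vacancy, there is no future left to lose.

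Aradhye, Flesch, Staudigl and Vermeulen \cite{AFSV} introduced sender-receiver stopping games to describe such situations. A sender privately observes a sequence of independent states and advises a receiver, who chooses when to quit. Both payoffs are increasing in the state at which this happens. For patient players, they show under mild conditions that it is an equilibrium for the receiver to follow the sender's optimal stopping rule. Commitment is then of little use to the receiver, since the game ends near the state that both players like best.

This paper is about players who rank the states differently. The expert may, for instance, always prefer a larger project, while the investor does best with projects of intermediate size. The receiver then wants to hear about opportunities that a patient sender would let pass. With commitment he can arrange this: he acts on each favorable report with a small probability, and adjusts the sender's future prospects so that a report carries a price. We ask when he can do equally well without commitment. The answer turns out to depend on whether the sender can be asked a second question before the current opportunity expires.

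\subsection{Our contribution}

We let each period contain $n$ rounds of talk, a round being a message followed by a public lottery. The horizon is infinite and payoffs are discounted. Our results concern \emph{games with conflict} (Definition \ref{def:conflict}). In these games the receiver has a unique best threshold, it is interior and better than acting without advice, and one tie is excluded. Let $w^*$ be the limit of the receiver's commitment payoff as the players become patient. We obtain the following.

\begin{itemize}
\item[(i)] With one round, no equilibrium gives the receiver more than an explicit number smaller than $w^*$. This number does not depend on the discount factor or on the number of messages (Theorem \ref{thm:one}).
\item[(ii)] With two or more rounds, a patient receiver can approach $w^*$ if and only if two explicit inequalities hold. If they fail, the gap is uniform in the number of rounds and messages (Theorem \ref{thm:main}).
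\item[(iii)] If the inequalities hold, the set of equilibrium payoffs converges to an explicit convex set, the same for all $n\ge2$. Thus two binary messages per period achieve in the limit all that longer conversations achieve (Theorem \ref{thm:main}).
\item[(iv)] There are games in which one round yields an arbitrarily small fraction of $w^*$, while two rounds yield all of it in the limit (Example \ref{ex:bad}).
\end{itemize}

The obstacle in (i) is that a receiver who has heard good news will not let the opportunity go. The second round allows him to hear good news only when he is about to act on it. The sender first says ``no'' or ``maybe'', and uses ``maybe'' in enough bad states that the receiver is willing to wait. With a small probability, ``maybe'' is followed by a request for a clear answer, and that answer is obeyed.

\subsection{Related literature}

The model is that of \cite{AFSV}, with a general payoff for the receiver and a richer communication stage. It belongs to the literature that starts with Crawford and Sobel \cite{CS}. Renault, Solan and Vieille \cite{RSV} characterize limit equilibrium payoffs when the receiver acts in every period; see Jain \cite{Jain} for recent work on that setting. In \cite{RSV} the receiver's lack of commitment only imposes that he gets at least his babbling payoff. Results (i) and (ii) show that this is no longer so in a stopping game.

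Rationing favorable reports is the idea behind quota and token mechanisms \cite{JS,Frankel,GH}. Lipnowski and Ramos \cite{LR} study repeated project choice without commitment, where the credibility of future rewards limits what can be achieved. Stopping problems with a committed principal are studied by Kruse and Strack \cite{KS} with transfers, and by Kov\'a\v{c}, Kr\"ahmer and Tatur \cite{KKT} and Braun, Hahn, Hoefer and Schecker \cite{BHHS} without them. Our commitment result is a benchmark of the quota type, and we do not count it among our contributions. Grenadier, Malenko and Malenko \cite{GMM} compare cheap talk with commitment in a timing problem in which the expert's information is a fixed parameter.

That lotteries between messages can enlarge the set of equilibria is known from Forges \cite{Forges}, Aumann and Hart \cite{AH}, and Krishna and Morgan \cite{KM}. The sequence of a vague message, a lottery and a clarification appears in \cite{KM}, and we borrow it. In the static uniform-quadratic model, informative conversation still falls short of commitment \cite{GHPS}. We know of no earlier characterization of when it closes the gap in a stopping game. Our constructions use self-generation \cite{APS} and continuation payoffs on tangent lines \cite{FLM}. Bounding the best equilibrium payoff in terms of itself is an idea of Radner, Myerson and Maskin \cite{RMM}.

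Section \ref{sec:model} describes the model and Section \ref{sec:commit} the commitment benchmark. Sections \ref{sec:one} and \ref{sec:several} state the results for one round and for several rounds. Examples follow in Section \ref{sec:ex} and remarks in Section \ref{sec:concl}. The proofs are collected in Section \ref{sec:proofs}.

\section{The model}\label{sec:model}

\subsection{The game}

Let $I=[0,1]$. The function $f\colon I\to\re$ is continuous and strictly increasing with $f(0)=0$, and $g\colon I\to\re$ is continuous. Fix a discount factor $\delta\in(0,1)$, a number of rounds $n\ge1$, and a finite set $M$ of at least two messages.

Each period $t=1,2,\ldots$ opens with a public lottery. The sender then privately observes a state $\theta^t$, uniform on $I$ and independent of the past. Next come $n$ rounds. In each of them the sender announces a message from $M$, after which a public lottery is drawn. Finally the receiver quits or continues. Quitting ends the game, with payoffs $\delta^{t-1}f(\theta^t)$ for the sender and $\delta^{t-1}g(\theta^t)$ for the receiver. Perpetual continuation is worth zero to both.

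The discounted infinite-horizon games of \cite{AFSV} have $n=1$, two messages, no lotteries, and $g$ strictly increasing with $g(0)=0$.

\subsection{Strategies and expected payoffs}

A \emph{public history} lists the messages and lottery outcomes so far. A strategy $\sigma$ of the sender measurably assigns a distribution on $M$ to the public history and the states he has seen. A strategy $\tau$ of the receiver assigns a quitting probability to the public history.

Each lottery has finitely many outcomes, with probabilities that depend only on the public history. As usual with public randomization, the rule that specifies these probabilities is part of the description of an equilibrium, and no player can alter it. A \emph{profile} consists of $\sigma$, $\tau$ and a lottery rule. We write its expected payoff as $z=(z_1,z_2)$, with $z_1$ for the sender and $z_2$ for the receiver.

\subsection{Equilibrium and commitment}

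A profile is a \emph{commitment profile} if $\sigma$ is a best response to $\tau$. It is an \emph{equilibrium} if $\tau$ is also a best response to $\sigma$. It is a \emph{Perfect Bayesian Equilibrium} (PBE) if both strategies are optimal after every history, for beliefs that start from the uniform distribution for each new state and follow Bayes' rule whenever possible. Our upper bounds hold for all equilibria, and the equilibria we construct are PBEs.

By ignoring the sender, the receiver can secure
\[
v=\max\Big\{0,\int_0^1g(\theta)\,d\theta\Big\}.
\]
This is his payoff in the \emph{babbling} PBE, where messages are uniformly random and he quits at every opportunity if $v>0$ and never if $v=0$.

\section{The commitment benchmark}\label{sec:commit}

For a threshold $a\in[0,1)$, define
\[
u(a)=\frac1{1-a}\int_a^1f(\theta)\,d\theta,\qquad
w(a)=\frac1{1-a}\int_a^1g(\theta)\,d\theta,\qquad
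\Gamma(a)=(u(a),w(a)),
\]
and extend these functions continuously by $\Gamma(1)=(f(1),g(1))$. Thus $\Gamma(a)$ is the payoff from quitting, given that the state exceeds $a$. The function $u$ is positive and strictly increasing, and $u(a)>f(a)$ for $a<1$. Put
\[
w^*=\max_{a\in I}w(a),\qquad K=\conv\big(\{0\}\cup\Gamma(I)\big).
\]

\begin{definition}\label{def:conflict}
The game is a \emph{game with conflict} if $w$ has a unique maximizer $a^*$, and moreover $a^*<1$, $w^*>v$ and $g(1)\ne v$.
\end{definition}

Note that then $a^*>0$, since $w(0)\le v$. Uniqueness and $g(1)\neq v$ only exclude ties. If $w$ is maximal at $1$, as in \cite{AFSV}, the players agree on the best threshold. If $w^*\le v$, no threshold improves on ignoring the sender.

\begin{prop}\label{prop:commit}
Consider a game with conflict, with any $n$ and $M$. Every commitment profile has its payoff in $K$. Every compact subset of $\inter K$ consists of payoffs of commitment profiles once $\delta$ is close enough to $1$. The supremum of the receiver's payoffs over commitment profiles tends to $w^*$ as $\delta\to1$.
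\end{prop}

We therefore call $w^*$ the \emph{commitment payoff}.

\section{The value of commitment, one round}\label{sec:one}

For $c\ge0$, let $\kappa(c)=\max\{z_2: z\in K,\ z_1\le c\}$. This continuous nondecreasing function bounds what the receiver can get while the sender is held down to $c$. Define
\[
w^{\rm one}=\max_{a\in I}\ \min\big\{\,w(a),\ (1-a)\,w(a)+a\,\kappa(f(a))\,\big\}.
\]

\begin{theorem}\label{thm:one}
Consider a game with conflict and $n=1$. For every $\delta\in(0,1)$ and every finite $M$, the receiver's payoff in any equilibrium is at most $w^{\rm one}$. Moreover, $w^{\rm one}<w^*$.
\end{theorem}

The reason is the following. In an equilibrium that is nearly best for the receiver, some message must make quitting more attractive than any continuation. After this message he quits for sure, so the sender is in effect free to stop the game. The sender uses this freedom at threshold $a$ only if waiting is worth no more than $f(a)$ to him. But the outcome that the receiver likes best gives the sender $u(a^*)>f(a^*)$. Making the sender speak up at $a^*$ therefore requires a continuation that hurts the receiver too.

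\section{The value of commitment, several rounds}\label{sec:several}

We begin with restrictions that no conversation can remove. As in \cite{AFSV}, we use the continuous increasing function
\[
G(a)=a f(a)+\int_a^1f(\theta)\,d\theta=\int_0^1\max\{f(\theta),f(a)\}\,d\theta .
\]
For $\delta\in(0,1]$, let $A_\delta=\{a\in I:w(a)\ge\delta v\}$ and
\[
L_\delta=\conv\big(\{0\}\cup\Gamma(A_\delta)\big)\cap\big\{z:\ z_2\ge v,\ z_1\le G(\max A_\delta)\big\}.
\]
Write $A=A_1$, $\bar a=\max A$ and $L=L_1$. The compact sets $A_\delta$ decrease to $A$ as $\delta\uparrow1$, and so the compact sets $L_\delta$ decrease to $L$.

\begin{prop}\label{prop:outer}
In a game with conflict, every equilibrium payoff lies in $L_\delta$, for all $n$, $M$ and $\delta\in(0,1)$.
\end{prop}

Define
\[
r=\max_{a\in I}\frac{w(a)}{u(a)}>0,\qquad \Ul=\frac vr,\qquad \Uh=G(\bar a).
\]
Since $z_2\le rz_1$ on $K$, the sender gets at least $\Ul$ in every equilibrium. In the limit he gets at most $\Uh$. Our main result says that conversation replaces commitment exactly when the interval $[f(a^*),u(a^*)]$ fits between these bounds:
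\begin{equation}\label{star}
\Ul\le f(a^*)\qquad\text{and}\qquad u(a^*)\le\Uh. \tag{$*$}
\end{equation}

\begin{theorem}\label{thm:main}
Consider a game with conflict.
\begin{itemize}
\item[{[1]}] Suppose that \eqref{star} holds. For every $n\ge2$ and every finite $M$ with $|M|\ge2$, the set of PBE payoffs converges to $L$ in Hausdorff distance as $\delta\to1$, and so does the set of all equilibrium payoffs. In particular, the supremum of the receiver's PBE payoffs tends to $w^*$.
\item[{[2]}] Suppose that \eqref{star} fails. There are $h_0<w^*$ and $\delta_0<1$, depending only on $f$ and $g$, such that for all $\delta\in[\delta_0,1)$, all $n$ and all $M$, no equilibrium gives the receiver more than $h_0$.
\end{itemize}
\end{theorem}

To see why the second round helps, suppose that the sender says ``maybe'' whenever $\theta\ge a^*$, and also with probability $\gamma$ when $\theta<a^*$. If he is then asked for a clear answer and declines to stop, the continuation must be worth $f(a^*)$ to him. As before, this hurts the receiver. But now the cost is borne in only a fraction $\gamma$ of the low states. The closer the receiver's continuation payoff is to $w^*$, the smaller is the $\gamma$ needed to keep him waiting after ``maybe''. So the cost disappears as his payoff approaches $w^*$.

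The first inequality in \eqref{star} says that the low continuation is available. The second says that the sender can be given his payoff at the commitment optimum. Both are automatic when quitting blindly is unprofitable and the sender's favorite state is profitable, since then $v=0$ and $\bar a=1$.

\begin{corollary}\label{cor}
Consider a game with conflict in which $\int_0^1g(\theta)\,d\theta\le0<g(1)$. As $\delta\to1$, the receiver can approach his commitment payoff in PBE with two rounds of binary messages. He cannot do so with one round and any finite number of messages.
\end{corollary}

\section{Examples}\label{sec:ex}

\begin{example}\label{ex:exact}
Let $f(\theta)=\theta$ and $g(\theta)=6\theta(1-\theta)-1$. Then $v=0$, $w(a)=a(1-2a)$, $u(a)=(1+a)/2$ and $G(a)=(1+a^2)/2$. Hence $a^*=1/4$, $\bar a=1/2$ and $u(a^*)=\Uh=5/8$. So \eqref{star} holds, and two rounds yield $w^*=0.125$ in the limit.

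The ratio $w/u$ is maximal at $\hat a=(\sqrt6-2)/2$, with $r=10-4\sqrt6$. As $\kappa(c)\le rc$ and $w<0$ on $(1/2,1]$, the number $w^{\rm one}$ is at most the maximum over $[0,1/2]$ of
\[
\psi(a)=a(1-a)(1-2a)+ra^2 .
\]
This maximum is about $0.1065$ and is attained at $\tilde a\approx0.241$.

For every $\delta\ge1/2$, the receiver's best payoff with one round is exactly $\psi(\tilde a)$. Indeed, let the sender report whether $\theta\ge a$, let the receiver quit if so, and otherwise let play continue with discounted payoff $(a,ra)$. For $a\in(0,1/2]$ this is an admissible plan in the sense of Section \ref{sec:plans}, with payoff $(G(a),\psi(a))$. For $a=\hat a$ the payoff is $G(\hat a)\cdot(1,r)$. Since $\hat a,\tilde a<1/4<\delta G(\hat a)$, Lemma \ref{lem:aps} applies to the triangle with vertices $0$, $G(\hat a)\cdot(1,r)$ and $(G(\tilde a),\psi(\tilde a))$. \qed
\end{example}

\begin{example}\label{ex:bad}
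Fix $\eta\in(0,1/3)$. Take a continuously differentiable $w$ with $w(0)=0$ and $w>0$ on $(0,1]$, which is at most $\eta$ outside $[1-2\eta,1-\eta]$ and attains its maximum $w^*=1$ at a unique point. It arises from $g(\theta)=w(\theta)-(1-\theta)w'(\theta)$. Let $f(\theta)=\theta^k$, with $k$ so large that $(k+1)(1-\eta)^k\le\eta$.

Here $r\le1/u(0)=k+1$, so $\kappa(f(a))\le\eta$ for $a\le1-\eta$. It follows that $w^{\rm one}\le3\eta$. By Corollary \ref{cor}, two rounds yield $1$ in the limit. \qed
\end{example}

\begin{example}
Add a constant $k>-1/8$ to the function $g$ of Example \ref{ex:exact}. This leaves $a^*=1/4$ unchanged. If $k<0$, then $\bar a<1/2$ and the second inequality in \eqref{star} fails. If $k\ge0$, then $v=k$ and $\bar a=1/2$, so the second inequality holds. The first reads $r\ge4k$, that is, $k\le\max_a a(1-2a)/(1+2a)$. Hence conversation replaces commitment if and only if $0\le k\le(3-2\sqrt2)/2$. \qed
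\end{example}

\section{Concluding remarks}\label{sec:concl}

In a game with conflict, patience does not make up for the receiver's lack of commitment as long as the sender speaks once per period. A richer language does not close the gap either. What matters is the order in which information and chance moves arrive. Whenever conversations of some finite length can close the gap, a single follow-up question does.

Several questions remain. We have not determined the limit set of equilibrium payoffs when \eqref{star} fails, or when $n=1$. In particular, the bound of Theorem \ref{thm:one} is attained in Example \ref{ex:exact}, but we do not claim this in general. Our construction also relies on independent states, which make the sender indifferent between ``no'' and ``maybe'' in all low states at once. Markov states would need a further argument.

\section{The proofs}\label{sec:proofs}

Throughout this section we consider a game with conflict.

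\subsection{The structure of a period}\label{sec:tree}

Take a commitment profile. By Appendix A, we may assume that the sender's messages depend only on the public history and the current state. At the start of a period, or just after its opening lottery, the continuation after a public history of positive probability is then again a commitment profile. It is an equilibrium if the original profile is one. Every payoff is thus an average of payoffs of profiles whose first lottery is trivial, and it suffices to prove our upper bounds for these.

For such a profile, the public histories in the first period that have positive probability form a finite tree, with message nodes, lottery nodes and final nodes. For a node $\nu$, let $\mu_\nu(B)$ be the probability that $\nu$ is reached and $\theta^1\in B$. At the root this is Lebesgue measure. At a message node, $\mu_\nu$ is the sum of the measures $\mu_j$ of its children. At a lottery node with probabilities $\pi_j$, we have $\mu_j=\pi_j\mu_\nu$.

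At a final node, let $p_\nu$ be the quitting probability. If $p_\nu<1$, let the \emph{continuation vector} $z^\nu$ be $\delta$ times the payoff of the continuation profile. The receiver can always quit, and he can always continue and secure $\delta v$. So in an equilibrium
\begin{equation}\label{obey}
p_\nu>0\ \Rightarrow\ \int(g-\delta v)\,d\mu_\nu\ge0,
\qquad\quad
p_\nu<1\ \Rightarrow\ \int(g-z^\nu_2)\,d\mu_\nu\le0 .
\end{equation}

Define $V_\nu\colon\re\to\re$ backwards. At a final node, $V_\nu(x)=p_\nu x+(1-p_\nu)z^\nu_1$. At a lottery node, $V_\nu=\sum_j\pi_jV_j$. At a message node, $V_\nu=\max_jV_j$. Each $V_\nu$ is convex with finitely many affine pieces. A piece is either $x\mapsto x$, or of the form $px+(1-p)c$, where $0\le p<1$ and $c$ is a weighted average of first coordinates of continuation vectors.

Let $q_\nu(\theta)$ be the right derivative of $V_\nu$ at $f(\theta)$. We call the corresponding affine function the \emph{tangent of $V_\nu$ at $\theta$}. The function $q_\nu\colon I\to[0,1]$ is a nondecreasing right-continuous step function, and we set $q_\nu(0-)=0$. At the root we omit the index and write
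\begin{equation}\label{steps}
q=\sum_i\alpha_i\mathbf 1_{[a_i,1]}\quad\text{on }[0,1),\qquad \alpha_i>0,\quad a_i\in[0,1).
\end{equation}

\begin{lemma}\label{lem:tree}
The following hold.
\begin{itemize}
\item[{[1]}] If $j$ is a child of a message node $\nu$, the tangents of $V_j$ and $V_\nu$ at $\theta$ coincide for $\mu_j$-almost every $\theta$.
\item[{[2]}] Given $\nu$ and $\theta$, the sender's expected payoff is $V_\nu(f(\theta))$ and the probability of quitting in this period is $q_\nu(\theta)$, for $\mu_\nu$-almost every $\theta$.
\item[{[3]}] In an equilibrium, every $a_i$ in \eqref{steps} lies in $A_\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove [1] and [2] together by backward induction. Statement [2] is clear at final nodes and passes through lottery nodes. At a message node, we have $V_j(f(\theta))=V_\nu(f(\theta))$ for $\mu_j$-almost every $\theta$, since otherwise the sender gains by changing his messages in this period. As $V_j\le V_\nu$, the derivatives agree at such a point whenever both exist. This excludes only finitely many states, and so [1] and [2] follow.

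For [3], we show by backward induction that
\[
\int_{\{q_\nu>s\}}(g-\delta v)\,d\mu_\nu\ge0\qquad\text{for all }s\ge0 .
\]
At a final node this follows from \eqref{obey}. At a message node we add the inequalities for the children, using [1]. At a lottery node, a nonempty set $\{q_\nu>s\}$ is an interval $[a,1]$ such that $q_\nu$ jumps at $a$. Then some $q_j$ jumps at $a$, so that $[a,1]=\{q_j>q_j(a-)\}$, and we use the inequality for $j$. At the root, the choice $s=q(a_i-)$ gives $w(a_i)\ge\delta v$.
\end{proof}

\subsection{The proof of Proposition \ref{prop:outer}}\label{sec:pfouter}

The inequality $z_2\ge v$ is clear. By Lemma \ref{lem:tree}, the payoff of an equilibrium is the convex combination
\begin{equation}\label{decomp}
z=\sum_i\alpha_i(1-a_i)\,\Gamma(a_i)+\sum_{\nu\text{ final}}\mu_\nu(I)(1-p_\nu)\,z^\nu ,
\end{equation}
with $a_i\in A_\delta$. Let $X=\conv(\{0\}\cup\Gamma(A_\delta))$, and let $\rho<\infty$ be the supremum of the distances from equilibrium payoffs to $X$. Since $\delta X\subseteq X$, each $z^\nu$ is within $\delta\rho$ of $X$. By \eqref{decomp}, so is $z$. Hence $\rho=0$.

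Next let $U^*$ be the supremum of the sender's equilibrium payoffs. Let $Qx+b$ be the piece of $V$ just to the left of $f(1)$. Then $Q=\sum_i\alpha_i$ and $b\le(1-Q)\delta U^*$. By \eqref{steps},
\[
V(f(\theta))=b+\sum_i\alpha_i\max\{f(\theta),f(a_i)\}\qquad\text{for }\theta\in I.
\]
Integrating, we get $z_1\le(1-Q)\delta U^*+Q\,G(\max A_\delta)$. So $U^*\le\max\{\delta U^*,G(\max A_\delta)\}$, which gives $U^*\le G(\max A_\delta)$. \qed

\subsection{The proof of Theorem \ref{thm:one}}

Let $W^*$ be the supremum of the receiver's equilibrium payoffs. Since $w^{\rm one}\ge0$, we may assume that $W^*>0$.

\textbf{Step 1.} We show that for each equilibrium with a trivial first lottery there is $a\in I$ with
\begin{equation}\label{onebound}
z_2\le(1-a)\,w(a)+a\min\{\delta W^*,\kappa(f(a))\}.
\end{equation}
Since $n=1$, each message $j$ in the tree has $V_j(x)=p_jx+(1-p_j)z^j_1$, where $z^j$ is a weighted average of the continuation vectors below $j$. Call $j$ \emph{decisive} if $p_j=1$. If $j$ is not decisive, then $z^j\in K$ by Proposition \ref{prop:outer}, and $z^j_2\le\delta W^*$. All final nodes below $j$ carry the same belief, so by \eqref{obey} the mean of $g$ given $j$ is at most $z_2^j$. Hence the receiver's payoff given $j$ is at most $z^j_2\le\min\{\delta W^*,\kappa(z^j_1)\}$.

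If all messages are decisive, take $a=0$. If none is, take $a=1$. Otherwise define $a$ by letting $f(a)$ be the largest $z^j_1$ over the messages that are not decisive. The sender then strictly prefers a decisive message when $\theta>a$, and some other message when $\theta<a$. This gives \eqref{onebound}.

\textbf{Step 2.} The right side of \eqref{onebound} is continuous in $a$, so \eqref{onebound} holds for some $a$ with $W^*$ in place of $z_2$. For this $a$, we have $W^*\le(1-a)w(a)+a\kappa(f(a))$. We also have $(1-a\delta)W^*\le(1-a)w(a)$, which implies $a<1$ and $W^*\le w(a)$. Thus $W^*\le w^{\rm one}$.

\textbf{Step 3.} Clearly $w^{\rm one}\le w^*$. Equality would require the maximum to be attained at $a^*$, with $\kappa(f(a^*))=w^*$ because $a^*>0$. But the only point of $K$ with second coordinate $w^*$ is $\Gamma(a^*)$, and $u(a^*)>f(a^*)$. So $w^{\rm one}<w^*$. \qed

\subsection{Plans and tests}\label{sec:plans}

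A \emph{plan} describes one period after the opening lottery. It specifies the sender's behavior, the lotteries, and a pure action of the receiver at each final node. It also assigns a continuation vector to each final node where the receiver continues. Every node of the plan must have positive probability. Payoffs are computed as if the continuation vectors were paid at once. The plan is \emph{admissible} if
\begin{itemize}
\item[(S)] the sender's messages are optimal at every node and in every state, and
\item[(R)] the conditional mean of $g$ is at least $v$ at each final node where the receiver quits, and at most the second coordinate of the continuation vector at each final node where he continues.
\end{itemize}
The next lemma is the self-generation principle of \cite{APS} for our game. Its proof is in Appendix B.

\begin{lemma}\label{lem:aps}
Let $Z\subset\re^2$ be compact and convex. Suppose that each extreme point of $Z$ is the payoff of an admissible plan with continuation vectors in $\delta Z$. Then every point of $Z$ is a PBE payoff. If the plans only satisfy {\rm(S)}, every point of $Z$ is the payoff of a commitment profile.
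\end{lemma}

Fix a compact convex set $Z\subseteq\{z:z_2\ge v\}$. We use two kinds of plans, which we call \emph{tests}. Both have a threshold $a\in A\setminus\{1\}$. In both, the sender first says ``no'' or ``maybe''. After ``no'', the receiver continues, with vector $z^-$. After ``maybe'', a lottery succeeds with probability $\veps$. If it fails, the receiver continues, with vector $z^+$.

\begin{itemize}
\item In a \emph{simple test}, the sender says ``maybe'' exactly when $\theta\ge a$, and the receiver quits if the lottery succeeds. We put $\gamma=0$. If $a=0$, the message ``no'' is omitted.
\item A \emph{two-round test} has $a>0$, a number $\gamma\in(0,1)$, and a vector $d\in\inter Z$ with $d_1=f(a)$. The sender says ``maybe'' when $\theta\ge a$, and also with probability $\gamma$ when $\theta<a$. If the lottery succeeds, he reports whether $\theta\ge a$. The receiver quits if so, and otherwise continues with vector $d$.
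\end{itemize}

The probability of ``maybe'' is $m=1-a+\gamma a$. The \emph{target} and the \emph{temptation} of the test are
\[
P=\frac{(1-a)\Gamma(a)+\gamma a\,d}{m},\qquad
y=\frac1m\Big((1-a)w(a)+\gamma\int_0^ag(\theta)\,d\theta\Big).
\]
So $P$ is the payoff given that the lottery succeeds, and $y$ is the mean of $g$ given ``maybe''. Neither depends on $\veps$, $z^-$ or $z^+$, which we choose below. A simple test has $P=\Gamma(a)$ and $y=w(a)$. Since $w(a)\ge v\ge w(0)$, we also have
\begin{equation}\label{low}
\int_0^ag(\theta)\,d\theta=w(0)-(1-a)w(a)\le av .
\end{equation}

\begin{lemma}\label{lem:local}
Let $z$ lie on the boundary of a disc contained in $Z$, and let $\lambda$ be the outward unit normal of the disc at $z$. Suppose that one of the following holds:
\begin{itemize}
\item[{[1]}] $\lambda\cdot z<0$;
\item[{[2]}] $\lambda_2\ne0$, and some test has $\lambda\cdot P>\lambda\cdot z$ and $y<z_2$;
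\item[{[3]}] $\lambda=(1,0)$, and some simple test has $G(a)>z_1$ and $y<z_2$.
\end{itemize}
Then there are a neighborhood $O$ of $z$ and $\delta_z<1$ such that, for $\delta\in[\delta_z,1)$, each point of $O\cap Z$ is the payoff of an admissible plan with continuation vectors in $\delta Z$. If only {\rm(S)} is required, the conditions $Z\subseteq\{z:z_2\ge v\}$, $a\in A$ and $y<z_2$ can be dropped.
\end{lemma}

\begin{proof}
In case [1], $(1+\veps)z\in\inter Z$ for some $\veps>0$. For $z'\in Z$ near $z$ and $\delta\ge1/(1+\veps)$, convexity gives $z'\in\delta Z$. Let the sender reveal nothing and let the receiver continue with vector $z'$. This is admissible because $w(0)\le v\le z'_2$.

In cases [2] and [3], take a vector $\Delta$ with $\Delta_1=f(a)-z_1$, and put
\[
\xi^-=m(z-P)+m\Delta,\qquad \xi^+=m(z-P)-(1-m)\Delta,
\]
\[
z^-=z+\veps\,\xi^-,\qquad z^+=z+\frac{\veps}{1-\veps}\,\xi^+ .
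\]
Direct substitution gives
\[
(1-m)z^-+m(1-\veps)z^++m\veps P=z,\qquad z^-_1=(1-\veps)z_1^++\veps f(a).
\]
By the first identity, the test has payoff $z$. By the second, the sender's gain from saying ``maybe'' rather than ``no'' is $\veps(f(\theta)-f(a))$ in a simple test, and $\veps\max\{f(\theta)-f(a),0\}$ in a two-round test. His second message is optimal because $d_1=f(a)$. So (S) holds.

In case [2], choose $\Delta_2$ so that $\lambda\cdot\Delta=0$. Then $\lambda\cdot\xi^\pm=m\,\lambda\cdot(z-P)<0$. In case [3], choose $\Delta_2=0$. Then
\[
\lambda\cdot\xi^-=(1-a)(f(a)-u(a))<0,\qquad \lambda\cdot\xi^+=z_1-G(a)<0 .
\]
In both cases $\xi^-$ and $\xi^+$ point strictly into the disc. Fix $\veps>0$ so small that $z^-,z^+\in\inter Z$ and $z^+_2>y$.

We check (R). Where the receiver quits, the mean of $g$ is $w(a)\ge v$. After a failed lottery it is $y<z_2^+$. After ``no'', and after a negative second report, it is at most $v$ by \eqref{low}, while $z^-_2\ge v$ and $d_2\ge v$.

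Finally, keep $\veps$ and $\Delta_2$ fixed and use the same formulas at points near $z$. The inequality $z_2^+>y$ persists, and the continuation vectors stay in a compact subset of $\inter Z$. Such a set lies in $\delta Z$ for all $\delta$ close to $1$.
\end{proof}

The extreme points of a compact convex set in the plane form a compact set. So if Lemma \ref{lem:local} applies at every extreme point of $Z$, then Lemma \ref{lem:aps} applies to $Z$ for all $\delta$ close to $1$.

\subsection{The proof of Proposition \ref{prop:commit}}

Equation \eqref{decomp} holds for commitment profiles, with $a_i\in I$. The distance argument of Section \ref{sec:pfouter}, with $X=K$, shows that their payoffs lie in $K$.

Let $D\subset\inter K$ be compact. Let $Z\subset\inter K$ be the sum of $\conv D$ and a small closed disc centered at $0$. Each extreme point $z$ of $Z$ lies on the boundary of a disc in $Z$, with normal $\lambda$, say. We have $0<z_1<f(1)=G(1)$. We apply Lemma \ref{lem:local}, requiring only (S). If $\lambda=(-1,0)$, case [1] holds. If $\lambda=(1,0)$, case [3] holds with $a$ near $1$. Otherwise, as $z\in\inter K$, some $T\in\{0\}\cup\Gamma([0,1))$ has $\lambda\cdot T>\lambda\cdot z$, and case [1] or [2] holds. So $Z$ consists of commitment payoffs for $\delta$ near $1$.

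The function $w$ takes each value slightly below $w^*>0$ on both sides of $a^*$. Hence $K$ contains a nondegenerate triangle, and it is the closure of its interior. The last statement follows. \qed

\subsection{The proof of Theorem \ref{thm:main}}

Part [1] follows from Claim \ref{cl:suff} and Proposition \ref{prop:outer}, because $L_\delta$ decreases to $L$ and \eqref{star} implies $\Gamma(a^*)\in L$. Part [2] follows from Claims \ref{cl:high} and \ref{cl:low}.

\begin{claim}\label{cl:suff}
Suppose that \eqref{star} holds and $n\ge2$. Then $L$ has nonempty interior, and every compact $D\subset\inter L$ consists of PBE payoffs for all $\delta$ close to $1$.
\end{claim}

\begin{proof}
Write $S=\{z:z_2\ge v,\ z_1\le\Uh\}$. We construct a set $Z\supseteq D$ to which Lemmas \ref{lem:aps} and \ref{lem:local} apply.

\textbf{Step 1.} We cut off the top of $L$.

Let $\hat a$ maximize $w/u$. Then $w(\hat a)=ru(\hat a)\ge ru(0)\ge v$. Since $w'(a^*)=0<u'(a^*)$ and $w^*>0$, the ratio $w/u$ has a negative derivative at the interior point $a^*$. So $\hat a\ne a^*$. For $h$ with $\max\{w(\hat a),g(1)\}<h<w^*$, define
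\[
\mathcal T_h=\{0\}\cup\{\Gamma(a):v\le w(a)\le h\},\qquad L^h=\conv(\mathcal T_h)\cap S\subseteq L .
\]
The set $\mathcal T_h$ contains $\Gamma(\hat a)$, $\Gamma(\bar a)$, and points $\Gamma(a_-)$ and $\Gamma(a_+)$ with $a_-<a^*<a_+$ and $w(a_\pm)=h$. The triangle with vertices $0$, $\Gamma(a_-)$, $\Gamma(a_+)$ is nondegenerate, and $\Gamma(a_-)\in\inter S$ by \eqref{star}. So $L^h$ has nonempty interior. By \eqref{star}, it also contains
\[
(\Ul,v)=\frac{v}{w(\hat a)}\,\Gamma(\hat a)
\qquad\text{and the segment}\qquad
\Sigma=[u(a_-),u(a^*)]\times\{h\}.
\]
As $h\uparrow w^*$, the convex sets $\conv(\mathcal T_h)$ increase to a dense subset of $\conv(\{0\}\cup\Gamma(A))$. We can therefore fix $h$ such that $D\subset\inter L^h$.

\textbf{Step 2.} We find the parameters of a two-round test with $y<h<P_2$.

Choose $b\in(a^*,1)$ so close to $a^*$ that $w(b)>h$ and $f(b)<u(a^*)$. By \eqref{star}, $f(b)>\Ul$. So there is $d\in\inter L^h$ with $d_1=f(b)$, and then $d_2>v$. Consider $y$ and $P$ for the threshold $b$ and the vector $d$, as functions of $\gamma\in[0,1]$. The temptation $y$ decreases strictly and continuously from $w(b)>h$ to $w(0)<h$. By \eqref{low},
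\[
P_2-y=\frac\gamma m\Big(b\,d_2-\int_0^bg(\theta)\,d\theta\Big)>0\qquad\text{for }\gamma>0 .
\]
Fix $\gamma$ slightly above the value at which $y=h$. Then $y<h<P_2$.

\textbf{Step 3.} We add a low apex.

Let $e^0$ be the point at distance $\zeta>0$ straight above the midpoint of $\Sigma$. Put
\[
C'=\conv(\mathcal T_h\cup\{e^0\}),\qquad C=C'\cap S .
\]
Since $\Sigma\subset C$, the outward unit normals of $C$ at $e^0$ tend uniformly to $(0,1)$ as $\zeta\to0$. As $P_2>h$, we can fix $\zeta$ such that
\begin{equation}\label{apex}
\lambda\cdot P>\lambda\cdot e^0\quad\text{for every outward unit normal $\lambda$ of $C$ at $e^0$.}
\end{equation}

\textbf{Step 4.} Let $e\ne e^0$ be an extreme point of $C$, and let $\lambda$ be an outward normal of $C$ at $e$. We show that some $T\in\mathcal T_h$ satisfies $\lambda\cdot T\ge\lambda\cdot e$ and $T_2\le e_2$.

If $e\in\mathcal T_h$, take $T=e$. Otherwise $e$ is not extreme in $C'$, so it lies on the boundary of $S$.

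Suppose first that $e_2=v$ and $e_1<\Uh$. Since $e$ is extreme in $C$, it lies strictly inside a boundary segment of $C'$ that is not horizontal and has its endpoints in $\mathcal T_h\cup\{e^0\}$. The lower endpoint has height less than $v$, so it can only be $0$. Then $(1+\veps)e\in C$ for small $\veps>0$, whence $\lambda\cdot e\le0$. Take $T=0$.

Suppose next that $e_1=\Uh$. If $\bar a=1$, the only point of $C'$ with this first coordinate is $\Gamma(1)\in\mathcal T_h$. So $\bar a<1$, and $\Gamma(\bar a)=(u(\bar a),v)$ with $\Ul<\Uh<u(\bar a)$. If $e_2=v$, then $(\Ul,v)\in C$ gives $\lambda_1\ge0$, and we take $T=\Gamma(\bar a)$. If $e_2>v$, then $e$ is the highest point of $C'$ on the line $z_1=\Uh$, because $(\Uh,v)\in C$. So $e$ lies strictly inside a segment of the upper boundary of $C'$ with extreme endpoints. Let $T$ be the right endpoint. The points of the segment just to the left of $e$ belong to $C$, so $\lambda\cdot T\ge\lambda\cdot e$. The upper boundary is concave and peaks at $e^0$, to the left of $e$. Hence $T\in\mathcal T_h$ and $T_2\le e_2$.

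\textbf{Step 5.} We round off $C$ and conclude.

Let $B$ be a closed disc in the interior of the triangle spanned by $\Sigma$ and $e^0$. Put $Z=(1-t)C+tB$, with $t\in(0,1)$ so small that $D\cup\{d\}\subset\inter Z$. As $Z\subset\inter C$, all $z\in Z$ satisfy $z_2>v$ and $0<z_1<\Uh$.

Let $z$ be an extreme point of $Z$, with outward unit normal $\lambda$. Then $z=(1-t)e+to$, where $e$ is extreme in $C$, $o\in B$, and $\lambda$ is an outward normal both of $C$ at $e$ and of $B$ at $o$. So $z$ lies on the boundary of the disc $(1-t)e+tB\subseteq Z$, with normal $\lambda$. Since $o\in\inter C$ and $o_2>h$,
\begin{equation}\label{slack}
\lambda\cdot z<\lambda\cdot e\qquad\text{and}\qquad z_2>\min\{e_2,h\}.
\end{equation}
We verify that one of the cases of Lemma \ref{lem:local} holds.

\begin{itemize}
\item If $\lambda=(-1,0)$, case [1] holds.
\item Let $\lambda=(1,0)$. We have $z_1<G(\bar a)$. If $\bar a<1$, then $w(\bar a)=v<z_2$, and case [3] holds with $a=\bar a$. If $\bar a=1$, then $e=\Gamma(1)$, and $v<g(1)<z_2$ by Definition \ref{def:conflict} and \eqref{slack}. Case [3] then holds with $a$ near $1$.
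\item Let $\lambda_2\ne0$ and $e=e^0$. By \eqref{apex} and \eqref{slack}, case [2] holds for the two-round test of Step 2.
\item Let $\lambda_2\ne0$ and $e\ne e^0$. By \eqref{slack}, the point $T$ of Step 4 has $\lambda\cdot T>\lambda\cdot z$ and $T_2\le\min\{e_2,h\}<z_2$. If $T=0$, case [1] holds. If $T=\Gamma(a)$, case [2] holds for the simple test with threshold $a$. If $a=1$, then $g(1)>v$, and we use a slightly smaller threshold instead.
\end{itemize}
By Lemma \ref{lem:aps}, the set $Z\supseteq D$ consists of PBE payoffs for all $\delta$ close to $1$.
\end{proof}

\begin{claim}\label{cl:high}
If $u(a^*)>\Uh$, the conclusion of Theorem \ref{thm:main}[2] holds.
\end{claim}

\begin{proof}
The only point of $K$ at height $w^*$ is $\Gamma(a^*)$. Since it is not in $L$, it is not in $L_{\delta_0}$ for some $\delta_0<1$. Let $h_0=\max\{z_2:z\in L_{\delta_0}\}<w^*$, and apply Proposition \ref{prop:outer}.
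\end{proof}

\begin{claim}\label{cl:low}
If $f(a^*)<\Ul$, the conclusion of Theorem \ref{thm:main}[2] holds.
\end{claim}

\begin{proof}
The sender now prefers every continuation to quitting in states near $a^*$. We show that the receiver can then profit from jumps of $q$ near $a^*$ only if $q$ also has jumps well above $a^*$, and that the latter cost him more than the former bring.

\textbf{Step 1.} We choose the constants.

Note that $v>0$, so that $\Ul=w(0)/r\le u(0)<f(1)$. Fix $a'>a^*$ and $c$ with $x':=f(a')<c<\Ul$, and put $\delta_0=c/\Ul$. Since $g(1)=w(1)<w^*$, we can fix $a''\in(a',1)$ and $h_1<w^*$ with
\[
h_1>\max\Big\{v,\ \max_{[a'',1]}g,\ \max_{[a',1]}w\Big\}.
\]
Put
\[
\chi=(1-a'')\Big(h_1-\max_{[a',1]}w\Big)>0,\qquad \eta=\frac{\chi\,(c-x')}{2f(1)} .
\]
Choose $N=[b_1,b_2]$ with $0<b_1<a^*<b_2<a'$ and $2(b_2-b_1)\max|g|\le\eta$. Finally choose $h_0\in[h_1,w^*)$ such that $w^*-h_0\le\eta$, and $w\le h_0$ outside $(b_1,b_2)$. All these constants depend only on $f$ and $g$.

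Now fix $\delta\ge\delta_0$, $n$ and $M$. Let $W^*\le w^*$ be the supremum of the receiver's equilibrium payoffs. Put
\[
h=\max\{h_0,\delta W^*\},\qquad \phi=g-h,\qquad \phi^-=\max\{-\phi,0\},\qquad \Theta=\{\theta:\phi(\theta)>0\}.
\]
Then $\Theta\subseteq[0,a'']$ and $\int_N|\phi|\,d\theta\le\eta$. Take an equilibrium and its tree, as in Section \ref{sec:tree}. Every continuation vector satisfies $z^\nu_1\ge\delta\Ul\ge c$ and $z_2^\nu\le h$.

\textbf{Step 2.} We show that if $q_\nu<1$ holds $\mu_\nu$-almost everywhere on $\Theta$, then $\int\phi\,d\mu_\nu\le0$.

We use backward induction, and we may assume that $\mu_\nu(\Theta)>0$. At a final node we then have $p_\nu<1$, and \eqref{obey} applies. At a message node, all children inherit the hypothesis by Lemma \ref{lem:tree}[1], and we add up. At a lottery node, $\{q_\nu=1\}$ is the intersection of the finitely many nested sets $\{q_j=1\}$. So it equals one of them, and we use the statement for that child.

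\textbf{Step 3.} We introduce a measure of the jumps above $a'$.

Let $\rho_\nu(\theta)=0$ for $\theta\le a'$. For $\theta>a'$, let
\[
\rho_\nu(\theta)=\sum_{a\in(a',\theta]}\big(q_\nu(a)-q_\nu(a-)\big)\,\big(f(a)-x'\big).
\]
Equivalently, $\rho_\nu(\theta)$ is $V_\nu(x')$ minus the value at $x'$ of the tangent of $V_\nu$ at $\theta$. Let $R_\nu$ be the $\mu_\nu$-essential supremum of $\rho_\nu$ on $\Theta$, with $R_\nu=0$ if $\mu_\nu(\Theta)=0$.

At a message node, $R_j\le R_\nu$ for every child $j$, by Lemma \ref{lem:tree}[1] and $V_j(x')\le V_\nu(x')$. At a lottery node, $R_\nu=\sum_j\pi_jR_j$. Indeed, $\rho_\nu=\sum_j\pi_j\rho_j$, the measures are proportional, and finitely many nondecreasing step functions attain their essential suprema together. At the root, since $\Theta\subseteq[0,a'']$,
\begin{equation}\label{R}
R\le f(1)\,\omega,\qquad\text{where }\omega=q(a'')-q(a').
\end{equation}

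\textbf{Step 4.} We show that for every node $\nu$ and all $s_1<s_2$ with $q_\nu(0)\le s_1$ and $(s_2-s_1)(c-x')>R_\nu$,
\begin{equation}\label{window}
F_\nu(s_1,s_2):=\int_{\{q_\nu\ge s_2\}}\phi\,d\mu_\nu-\int_{\{s_1<q_\nu<s_2\}}\phi^-\,d\mu_\nu\ \le\ 0 .
\end{equation}
Again we use backward induction. The inequality is trivial if $s_2>q_\nu(1)$, and this covers the final nodes. So assume that $s_2\le q_\nu(1)\le1$.

\emph{Message nodes.} We first check that $q_\nu<1$ holds $\mu_\nu$-almost everywhere on $\Theta$. Let $p=q_\nu(0)\le s_1<1$. The tangent at $0$ shows that $V_\nu(x)\ge px+(1-p)c$ for all $x$. If $q_\nu(\theta)=1$, the tangent at $\theta$ is $x\mapsto x$. Hence $f(\theta)\ge c>x'$, and
\[
\rho_\nu(\theta)=V_\nu(x')-x'\ge(1-p)(c-x')\ge(s_2-s_1)(c-x')>R_\nu .
\]
So such states form a null subset of $\Theta$.

By Lemma \ref{lem:tree}[1], $F_\nu(s_1,s_2)=\sum_jF_j(s_1,s_2)$. If $q_j(0)\le s_1$, then $F_j(s_1,s_2)\le0$ by induction, since $R_j\le R_\nu$. If $q_j(0)>s_1$, then $q_j>s_1$ everywhere, and $-\phi^-\le\phi$ gives $F_j(s_1,s_2)\le\int\phi\,d\mu_j$. This is at most $0$ by Step 2.

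\emph{Lottery nodes.} Let $\theta_1=\min\{\theta:q_\nu(\theta)>s_1\}$ and $\theta_2=\min\{\theta:q_\nu(\theta)\ge s_2\}$, so that $0<\theta_1\le\theta_2$. For $i=1,2$, choose $t_i\in[0,1]$ with $s_i=(1-t_i)q_\nu(\theta_i-)+t_iq_\nu(\theta_i)$. For each child $j$, put
\[
s_{ij}=(1-t_i)\,q_j(\theta_i-)+t_i\,q_j(\theta_i).
\]
Then $s_i=\sum_j\pi_js_{ij}$. Since $R_\nu=\sum_j\pi_jR_j$, some child $j$ has $(s_{2j}-s_{1j})(c-x')>R_j\ge0$. Also $q_j(0)\le s_{1j}$. By induction, $F_j(s_{1j},s_{2j})\le0$.

Now compare the integrands of $F_\nu(s_1,s_2)$ and $F_j(s_{1j},s_{2j})$. On $[0,\theta_1)$ both are $0$. On $[\theta_2,1]$ both are $\phi$. On $[\theta_1,\theta_2)$ the first is $-\phi^-$, and the second is $0$, $\phi$ or $-\phi^-$, so it is at least as large. As $\mu_j=\pi_j\mu_\nu$, we obtain $\pi_jF_\nu(s_1,s_2)\le F_j(s_{1j},s_{2j})\le0$.

\textbf{Step 5.} We show that $\int_0^1q\,\phi\,d\theta\le0$.

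For $s\in[0,1]$, let $E(s)=\int_{\{q>s\}}\phi\,d\theta$. Then $\int_0^1q\,\phi\,d\theta=\int_0^1E(s)\,ds$. If $\{q>s\}=[a,1]$, we have $E(s)=(1-a)(w(a)-h)$. Let $J=[q(b_1),q(b_2))$. By Step 1:
\begin{itemize}
\item $E\le\eta$ on $J$;
\item $E\le0$ outside $J$;
\item $E\le-\chi$ on $[q(a'),q(a''))$, an interval of length $\omega$ that is disjoint from $J$.
\end{itemize}

Take any $\Lambda>R/(c-x')$. We claim that $\int_JE(s)\,ds\le2\Lambda\eta$. This is clear if $J$ has length at most $2\Lambda$. Otherwise, let $s\in J$ be different from the finitely many values of $q$. At least one of $[s,s+\Lambda]$ and $[s-\Lambda,s]$ lies in the closure of $J$. Applying \eqref{window} at the root to that interval gives, respectively,
\[
E(s)\le\int_{\{s<q<s+\Lambda\}}(\phi+\phi^-)\,d\theta
\qquad\text{or}\qquad
E(s)\le\int_{\{s-\Lambda<q<s\}}\phi^-\,d\theta .
\]
In either case the domain of integration lies in $N$, because $q$ is nondecreasing. So
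\[
E(s)\le\int_N|\phi(\theta)|\,\mathbf 1_{\{|q(\theta)-s|<\Lambda\}}\,d\theta .
\]
Integration over $s$ gives $\int_JE(s)\,ds\le2\Lambda\int_N|\phi|\,d\theta\le2\Lambda\eta$, as claimed.

Let $\Lambda$ decrease to $R/(c-x')$. By \eqref{R} and the definition of $\eta$,
\[
\int_0^1q\,\phi\,d\theta\le\frac{2\eta f(1)}{c-x'}\,\omega-\chi\,\omega=0 .
\]

\textbf{Step 6.} Since all continuation vectors have $z_2^\nu\le h$, the receiver's payoff satisfies
\[
z_2\le\int_0^1\big(q\,g+(1-q)\,h\big)\,d\theta=h+\int_0^1q\,\phi\,d\theta\le h .
\]
Hence $W^*\le\max\{h_0,\delta W^*\}$. As $h_0>0$ and $\delta<1$, this means that $W^*\le h_0$.
\end{proof}

\section*{Appendix}

\subsection*{A. Past states can be ignored}

Fix the lottery rule and a strategy $\sigma$, and consider play against a receiver who never quits. Let $\sigma'$ draw each message from its conditional distribution given the public history and the current state, and define $\sigma'$ arbitrarily on null events. Each new state is independent of the public history. By induction over moves, $\sigma$ and $\sigma'$ therefore induce the same joint distribution of the public history and the current state at every move.

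Under any $\tau$, the probability that the receiver first quits at a given point is a function of the public history. So $\sigma$ and $\sigma'$ give both players the same payoffs against every $\tau$. Replacing $\sigma$ by $\sigma'$ thus preserves commitment profiles, equilibria and their payoffs.

\subsection*{B. The proof of Lemma \ref{lem:aps}}

If a plan uses fewer than $|M|$ messages at a node, partition $M$ into one group for each message used, and let the sender randomize uniformly within the intended group. Unused rounds have a single group. Then every message has positive probability at every node, and Bayes' rule determines the belief about the current state.

Start a period with a promise $z\in Z$. The opening lottery selects one of at most three extreme points of $Z$, with mean $z$, and the corresponding plan is played. If the receiver continues as prescribed, with continuation vector $z'\in\delta Z$, the next promise is $z'/\delta$. If he continues when he should quit, the players switch to the babbling PBE.

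Since $Z$ is bounded and $\delta<1$, each promise equals the actual continuation payoff. By (S), the sender cannot gain by deviating within one period. By (R), the receiver cannot gain by quitting when he should continue. If he continues when he should quit, he gets $\delta v\le v$, which by (R) is no gain either. Payoffs are bounded and discounted, so the one-shot deviation principle shows that the profile is a PBE. The argument for the sender uses only (S), which proves the last statement. \qed

\end{document}
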